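# Stability of Commutatively Decomposed Linear Time-Varying Systems: Rigidity in Rank One and Periodic Realization in Higher Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two commutative subsystems satisfy an algebraic relation, and the resulting spectral data can be computed at a single instant. We determine when these data decide the stability of the cascade. The subsystems are real, scalar and monic, and their coefficients are bounded together with all derivatives. The cascade has order $n$ and constant second coefficient $n\sigma$. In rank one, which includes all coprime orders, the data determine every Lyapunov exponent and give an exact test for uniform exponential stability, even for singular spectral curves. In every rank $r\ge2$ and for every $\sigma>0$, all real spectral data are realized by both stable and unstable periodic systems. This follows from our main result: every smooth real curve with a marked real point is the spectral curve of a rank $r$ commutative algebra of differential operators with real, nonsingular, periodic coefficients. For $r\ge3$, the monodromy at finitely many points can be assigned freely, subject to determinant one and conjugation symmetry.

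*Keywords:* commutativity, cascade connection, time-varying systems, stability, spectral curve, pole assignment.

## 1. Introduction

Systems of high order are commonly built as cascades of simpler ones. When the subsystems are commutative, the designer may choose the sequence that is less affected by disturbances. Over long times this choice is useful only if the system is stable. The stability of a time-invariant system is read from its poles, but a general time-varying system admits no such test. It is natural to ask whether commutativity restores one.

The study of commutative time-varying systems began with Marshall [1] and is reviewed in [2]. Koksal [3] found the conditions for decomposing a second-order system into a commutative pair, and Koksal and Yakar [4] did so for third-order systems. In both cases the system is a polynomial in a first-order subsystem, and the roots of that polynomial serve as poles. For higher orders this description fails, and the polynomial is replaced by an algebraic curve.

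This curve was found by Burchnall and Chaundy [5]. The classification of commuting operators [6, 7] depends on the *rank*, the dimension of a generic common eigenspace. For rank one and a smooth curve, Krichever [7] expressed the eigenfunctions by theta functions, and their exponential factor displays the growth rate. Batchenko and Gesztesy [8] determined the spectra of quasi-periodic Schrödinger operators of this type. Our rank-one result extends the growth formula to arbitrary singular curves and all orders on a half-line, with estimates uniform in the initial time.

In higher rank there are no general formulas. Krichever and Novikov [9] described rank two in genus one, and Grinevich and Novikov [10] studied its periodic case. Mironov [11] constructed periodic operators of rank two for particular hyperelliptic curves of every genus. To our knowledge, it was not known whether an arbitrary real curve carries real, nonsingular, periodic commuting operators of a given rank $r\geq2$. We prove that it does. The proof combines the vector eigenfunctions of [7, 9], in the loop form of Segal and Wilson [12], with two ideas from control theory: the enlargement of control systems on groups [13] and the use of a closed trajectory with controllable linearization [14].

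Section 2 contains the preliminaries. Section 3 derives the growth law imposed by commutativity, and Section 4 turns it into a stability test in rank one. Section 5 constructs the periodic systems of higher rank. Examples are given in Section 6 and conclusions in Section 7.

## 2. Mathematical Preliminaries

Write $D=d/dt$. Consider the system $Cy=x$ on $t\ge0$, where

$$C=D^n+c_{n-1}(t)D^{n-1}+\dots+c_0(t)=AB=BA \tag{2.1}$$

and $A,B$ are real differential operators of positive orders. We assume:

**(H)** $A$ and $B$ are monic, $c_{n-1}=n\sigma$ is constant, and the coefficients of $A$ and $B$ are smooth and bounded together with all their derivatives.

The first two conditions are normalizations, obtained by changing time, multiplying the signals by a function and inserting constant gains. The third is a restriction. All rates below refer to the normalized variables. The substitution $y=e^{-\sigma t}\tilde y$ reduces (H) to the case $\sigma=0$.

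Let $\Phi(t,s,\lambda)$ be the transition matrix of $Cy=\lambda y$ for the state $(y,\dots,y^{(n-1)})$. It is entire in $\lambda$. The $j$-th Lyapunov exponent $\chi_j$ of $C$ is the infimum of the $\beta$ for which $Cy=0$ has $j$ independent solutions with state $O(e^{\beta t})$. Liouville's formula and Hadamard's inequality give

$$\chi_1+\dots+\chi_n\ge-n\sigma. \tag{2.2}$$

We call $C$ *stable* if $\|\Phi(t,s,0)\|\le Ke^{-\varepsilon(t-s)}$ for some $K,\varepsilon>0$ and all $t\ge s\ge0$. We call it *unstable* if $\chi_n>0$. Stability requires $\sigma>0$.

We use the following classical facts [5–7]. Every operator in $\mathbb C[A,B]$ has a constant leading coefficient. This algebra is the coordinate ring of an irreducible plane curve $F=0$. On the smooth compact model $X$ of the curve, its elements are functions with a pole at one point $\infty$ only. An operator of order $rd$ has a pole of order $d$, where the rank $r$ is the greatest common divisor of all orders in the algebra.

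Let $a,b,c=ab$ be the functions corresponding to $A,B,C$, and put $n=rp$. Choose a monic $M\in\mathbb R[A,B]$ of order $m=rq$ with $\gcd(p,q)=1$, and let $\mu$ be its function. Since $M^p-C^q$ has order less than $rpq$, there is a unique local coordinate $1/z$ at $\infty$ such that

$$c=z^p,\qquad \mu/z^q\to1. \tag{2.3}$$

Comparison with products of powers of $C$ and $M$ shows that the leading coefficient of any operator in the algebra equals that of its function in $z$. Hence $z$ does not depend on $M$.

We call $(X,\infty,z,a,b)$ the *spectral data*. The polynomial $F$ is obtained from the characteristic polynomial of $B$ on $\ker(A-\lambda)$. The data are therefore determined by finitely many derivatives of the coefficients at one instant. If the orders of $A$ and $B$ are coprime, then $r=1$, one may take $M=A$, and $F$ alone determines the data.

The data have the following properties, which we take as the definition of *real spectral data*:

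- $X$ has an antiholomorphic involution $P\mapsto\bar P$ fixing $\infty$, and $z,a,b$ are real with respect to it.
- $a$ and $b$ are nonconstant, are holomorphic off $\infty$, and generate the function field.
- Both have leading coefficient one in $z$, and $ab=z^p$.

Finally, define a function $h$ on $X\setminus\{\infty\}$. If $r\ge2$, put $h=0$. If $r=1$, let $h$ be the unique harmonic function with

$$h-\operatorname{Re}z\to0\quad\text{at }\infty. \tag{2.4}$$

It is the real part of an abelian integral of the second kind with purely imaginary periods.

## 3. Growth Requirements

We take $\sigma=0$ in the derivation. As $p$ and $q$ are coprime, $c$ and $\mu$ generate the function field. They satisfy an irreducible equation $f(c,\mu)=0$, monic of degree $p$ in $\mu$. Call $P\ne\infty$ *ordinary* if $f(c(P),\cdot)$ has distinct roots. All but finitely many points are ordinary.

In terms of the state at time $t$, the operator $M$ acts on $\ker(C-\lambda)$ by a matrix $V(t,\lambda)$. This matrix is polynomial in $\lambda$, with degree and coefficients bounded in $t$, and $f(\lambda,V)=0$. For ordinary $P$, the projection onto the eigenspace of $\mu(P)$ is

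$$\Pi(t,P)=\prod_{\substack{c(P')=c(P)\\P'\ne P}}\frac{V(t,c(P))-\mu(P')}{\mu(P)-\mu(P')}. \tag{3.1}$$

Its rank is constant on the connected set of ordinary points, so it equals $n/p=r$. Its range consists of the states of the solutions in

$$E_P=\{y:Cy=c(P)y,\ My=\mu(P)y\}.$$

The range of $\wedge^r\Pi(t,P)$ defines a holomorphic map $v_t:X\to\mathbb P(\wedge^r\mathbb C^n)$. Let $\omega_t=dd^c\log|v_t|$ be the pullback of the Fubini–Study form, normalized so that its mass is the degree of $v_t$.

After multiplication by $f_\mu(c,\mu)^r$, the entries of $\wedge^r\Pi$ are polynomials in $c,\mu$ of bounded degree. So the positive forms $\omega_t$ have bounded mass.

Their densities are also bounded near any ordinary point, uniformly in $t$. Indeed, $\wedge^r\Pi$ is holomorphic and uniformly bounded there, and as a nonzero projection it has norm at least one. By Cauchy's estimates, one of its columns is bounded below on a neighborhood of fixed size and has bounded derivative.

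The logarithmic growth of volume on $E_P$ is

$$w_{t,s}(P)=\log\frac{|\wedge^r\Phi(t,s,c(P))\,v|}{|v|},\qquad 0\ne v\in v_s(P). \tag{3.2}$$

The transition matrix carries $v_s(P)$ to $v_t(P)$ at ordinary points, and by continuity at every $P\neq\infty$. Thus $w_{t,s}$ is smooth on $X\setminus\{\infty\}$, and

$$dd^cw_{t,s}=\omega_t-\omega_s. \tag{3.3}$$

To examine $\infty$, write $z=\kappa^r$ and $Y_j=\kappa^{-j}y^{(j)}$ for $0\le j<n$. Since $c_{n-1}=0$, the equation $Cy=\kappa^ny$ becomes

$$Y'=(\kappa\Sigma+O(\kappa^{-1}))Y, \tag{3.4}$$

where $\Sigma$ is the cyclic shift matrix. The operator $M$ acts by $\kappa^m(\Sigma^m+O(\kappa^{-1}))$. Both error terms are holomorphic in $1/\kappa$ and uniform in $t$.

Let the columns of $Q_0$ be the vectors $n^{-1/2}(1,\zeta,\dots,\zeta^{n-1})^T$ with $\zeta^r=1$. They form an orthonormal basis of $\ker(\Sigma^m-I)$, and $Q_0^*\Sigma=\Sigma_0Q_0^*$ with $\Sigma_0=\operatorname{diag}(\zeta)$. By (2.3), $E_P$ corresponds to the eigenvalue of $\Sigma^m+O(\kappa^{-1})$ near $1$. The Riesz projection gives it a frame

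$$Q(t,\kappa)=Q_0+O(\kappa^{-1}),\qquad Q_0^*Q=I,$$

holomorphic in $1/\kappa$ on a disc independent of $t$. Substituting $Y=Q\eta$ in (3.4) and multiplying by $Q_0^*$, we obtain

$$\eta'=(\kappa\Sigma_0+O(\kappa^{-1}))\eta. \tag{3.5}$$

The trace of $\Sigma_0$ is $1$ if $r=1$ and $0$ if $r\ge2$.

The last $r$ rows of $Q_0$ have a nonzero Vandermonde determinant. In the unscaled variables, this minor carries a higher power of $\kappa$ than every other minor. Normalize $v_t$ so that this coordinate is one. Then $v_t$ is holomorphic and uniformly bounded near $\infty$, and $v_t(\infty)$ does not depend on $t$. In particular, the densities of $\omega_t$ are uniformly bounded near $\infty$.

With this normalization, $w_{t,s}-\log|v_t|+\log|v_s|$ is the logarithmic growth of the last minor. It is harmonic near $\infty$, except at that point. By (3.5) it equals

$$(t-s)\operatorname{Re}(\kappa\operatorname{tr}\Sigma_0)+o(1)$$

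for fixed $t,s$. Hence $w_{t,s}-(t-s)h$ extends smoothly to $X$ and vanishes at $\infty$. This leads to the first theorem.

**Theorem 1.** *Assume (H). For every compact set of ordinary points there is a constant $K$ such that*

$$|w_{t,s}(P)-(t-s)(h(P)-r\sigma)|\le K \tag{3.6}$$

*for all $P$ in the set and all $t,s\ge0$.*

*Proof.* Reduce to $\sigma=0$. Let $\mathcal G_P$ be the Green function of mean zero with $dd^c\mathcal G_P=\delta_P-\delta_\infty$. By (3.3),

$$w_{t,s}(P)-(t-s)h(P)=\int_X\mathcal G_P\,(\omega_t-\omega_s).$$

Near the compact set and near $\infty$, the forms have bounded densities and $\mathcal G_P$ has only logarithmic singularities. Elsewhere $\mathcal G_P$ is bounded and the forms have bounded mass. ∎

## 4. Explicit Stability Conditions in Rank One

Let $r=1$ and $\sigma=0$. List the zeros of $c$ on $X$, with multiplicity, as $P_1,\dots,P_n$, so that $h(P_1)\le\dots\le h(P_n)$. These points need not be ordinary, so we approach them through nearby values of $\lambda$.

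All points over a sufficiently small circle $|\lambda|=\delta$ are ordinary, and on this circle

$$\Phi(t,s,\lambda)=\sum_{c(P)=\lambda}\Phi(t,s,\lambda)\Pi(s,P).$$

Given $\varepsilon>0$, choose $\delta$ so that $h\le h(P_n)+\varepsilon$ over the circle. Theorem 1, the boundedness of (3.1) and the maximum principle give

$$\|\Phi(t,s,0)\|\le K_\varepsilon e^{(h(P_n)+\varepsilon)(t-s)},\qquad t\ge s\ge0. \tag{4.1}$$

Next fix $j$ and $\beta>h(P_j)$. For small $\lambda\ne0$, sum the projections $\Pi(0,P)$ over the points of $c^{-1}(\lambda)$ that lie near a zero with $h<\beta$. The sum is single-valued and meromorphic in $\lambda$, and its rank is at least $j$. Its range extends holomorphically to $\lambda=0$ as a map into a Grassmannian, so it has a holomorphic frame on a small disc.

For each vector $v(\lambda)$ of this frame, Theorem 1 gives $|\Phi(t,0,\lambda)v(\lambda)|\le Ke^{\beta t}$ on a small circle. The same bound holds at the center. Therefore

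$$\chi_j\le h(P_j),\qquad j=1,\dots,n. \tag{4.2}$$

Finally, $\lambda\mapsto\sum_{c(P)=\lambda}h(P)$ is harmonic on $\mathbb C$. It tends to zero at infinity by (2.4), because the $n$-th roots of $\lambda$ sum to zero. Hence

$$h(P_1)+\dots+h(P_n)=0. \tag{4.3}$$

**Theorem 2.** *Assume (H), and suppose that the pair has rank one, as it does when the orders are coprime. Then the Lyapunov exponents of $C$ are*

$$\chi_j=h(P_j)-\sigma,\qquad j=1,\dots,n.$$

*The system is stable if and only if $\sigma>\max_jh(P_j)$. The curve $F=0$ may have arbitrary singularities.*

*Proof.* Reduce to $\sigma=0$. Equations (2.2) and (4.3) force equality in (4.2). After the factor $e^{-\sigma t}$ is restored, the exponents give the necessity of the condition and (4.1) gives its sufficiency. ∎

## 5. Periodic Realization in Higher Rank

Fix $r\ge2$. Let $X$ be any compact Riemann surface of genus $g$ with an antiholomorphic involution, a fixed point $\infty$, and a real local coordinate $1/z$ there. Let $\mathcal R_X$ be the algebra of real meromorphic functions holomorphic off $\infty$.

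Fix a nonempty finite set $Z=\bar Z\subset X\setminus\{\infty\}$, and put

$$\Gamma=\{(\gamma_P)_{P\in Z}:\gamma_P\in SL_r(\mathbb C),\ \gamma_{\bar P}=\overline{\gamma_P}\}.$$

This is a connected Lie group. We shall construct periodic operators with monodromy in $\Gamma$ by steering a control system on a loop group.

### 5.1. Operators obtained from paths of loops

The curve has infinitely many real points. Choose $g$ of them successively, outside $Z\cup\{\infty\}$, so that no nonzero holomorphic differential vanishes on their sum $\mathcal D$. By Riemann–Roch, $H^0$ and $H^1$ of $\mathcal O(\mathcal D-\infty)$ both vanish. Choose a small closed coordinate disc $\{|z|\ge\rho\}$ missing $Z$ and $\mathcal D$, and let $X_0$ be the closure of its complement.

Let $\mathcal B$ be the Banach algebra of real series $\sum f_jz^j$ with $\sum|f_j|\rho^j<\infty$. Write $\mathcal B=\mathcal B_+\oplus\mathcal B_-$ for the splitting into $j\ge0$ and $j<0$. We use three closed subspaces, each consisting of boundary values of functions on $X_0$:

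- $\mathcal B_X$: the holomorphic functions;
- $\mathcal B_Z$: the holomorphic functions vanishing on $Z$;
- $W$: the meromorphic functions with poles bounded by $\mathcal D$.

Every element of $\mathcal B_+$ is a Čech cocycle on an annulus just inside $|z|=\rho$. The vanishing above and the finite dimension of $H^1(\mathcal O(-Z-\infty))$ therefore give

$$\mathcal B=W\oplus\mathcal B_-,\qquad \dim\mathcal B/(\mathcal B_Z+\mathcal B_-)<\infty. \tag{5.1}$$

The subspace $\mathcal B_Z+\mathcal B_-$ is closed, being an operator range of finite codimension.

For $w\in\mathbb C$, consider the complexified operator from $W$ to $\mathcal B_+$ given by

$$f\mapsto(e^{-wz}f)_+=e^{-wz}f_++(e^{-wz}f_-)_+. \tag{5.2}$$

The first term is invertible by (5.1). The second is compact, since replacing $e^{-wz}$ by its Taylor polynomials gives approximations of finite rank. It vanishes at $w=0$. By the analytic Fredholm theorem, (5.2) is invertible outside a discrete set. Fix a real $w_0$ such that it is invertible on the whole line $w_0+i\mathbb R$.

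Regard elements of $\mathcal B^r$ as rows, and define

$$\mathcal N=\{G\in SL_r(\mathcal B):\mathcal B^r=W^r\oplus e^{w_0z}\mathcal B_-^rG\},$$

$$\mathcal P=SL_r(\mathbb R\oplus\mathcal B_-),\qquad \mathcal A=SL_r(\mathcal B_X).$$

The set $\mathcal N$ is open, contains $I$, and satisfies

$$\mathcal P\mathcal N\mathcal A=\mathcal N. \tag{5.3}$$

For $r=2$, put $J=E_{21}-E_{12}$, where $E_{ij}$ are the matrix units. Diagonalizing $J$ and using the choice of $w_0$ gives

$$\exp(tzJ)\in\mathcal N\quad\text{for all real }t. \tag{5.4}$$

Let $\mathfrak p$ be the Lie algebra of $\mathcal P$, and let $\mathfrak b\subset\mathfrak p$ consist of the elements that are lower triangular at $\infty$. Put $\mathfrak a=\mathfrak{sl}_r(\mathcal B_Z)$ and

$$N_0=zE_{r1},\qquad N_i=E_{i,i+1}\quad(1\le i<r),\qquad \Lambda=N_0+\dots+N_{r-1}.$$

**Lemma 1.** *Let $\xi(t)\in\mathfrak b$ be real-analytic and $T$-periodic. Suppose that a solution of $G'=(\Lambda+\xi)G$ stays in $\mathcal N$ on $[0,T]$, and that $G(T)=G(0)\varphi$ with $\varphi\in\mathcal A$. Then there is an injective homomorphism $f\mapsto L_f$ from $\mathcal R_X$ to real differential operators with real-analytic $T$-periodic coefficients. For $f=f_dz^d+\cdots$ with $d\geq1$,*

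$$L_f=f_dD^{rd}+\text{terms of order at most }rd-2. \tag{5.5}$$

*At every interior point $P\notin\mathcal D$ of $X_0$, there is a row $\psi(t,P)$ of $r$ independent functions with*

$$L_f\psi=f(P)\psi,\qquad \psi(t+T,P)=\psi(t,P)\varphi(P). \tag{5.6}$$

*Proof.* We have $G(t+T)=G(t)\varphi$, so $G$ stays in $\mathcal N$ for all $t$. Write $m_{rj+i-1}=z^je_i$ for the monomial rows, where $j\in\mathbb Z$ and $1\le i\le r$. Then $m_k\Lambda=m_{k+1}$, while multiplication by $\mathfrak b$ does not raise the index.

By the definition of $\mathcal N$, the map

$$W^r\to\mathcal B_+^r,\qquad \psi\mapsto(e^{-w_0z}\psi G(t)^{-1})_+ \tag{5.7}$$

is an isomorphism. Let $\psi(t)$ be the preimage of $m_0$. It is real-analytic in $t$, and uniqueness gives $\psi(t+T)=\psi(t)\varphi$.

The rows $\eta_k=e^{-w_0z}\psi^{(k)}G^{-1}$ satisfy $\eta_{k+1}=\eta_k'+\eta_k(\Lambda+\xi)$. Hence

$$\eta_k=m_k+s_km_{k-1}+\cdots,\qquad s_{k+1}=s_k+\xi_{ii}(\infty),\quad i-1\equiv k\pmod r.$$

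Since $\xi$ is traceless, $s_{k+r}=s_k$.

There are unique real functions $l_k(t)$ such that $f\eta_0-\sum_{k=0}^{rd}l_k\eta_k\in\mathcal B_-^r$. By (5.7), the operator $L_f=\sum l_kD^k$ satisfies $L_f\psi=f\psi$. Its coefficients are real-analytic and periodic. No nonzero differential operator annihilates $\psi$, so $f\mapsto L_f$ is a homomorphism. Since $r\ge2$,

$$f\eta_0=f_d(m_{rd}+s_0m_{rd-1}+\cdots).$$

Together with $s_{rd}=s_0$, this proves (5.5) and injectivity.

By (5.7), the derivatives $\psi^{(k)}(0)$ span a dense subspace of $W^r$. Evaluation at $P$ is continuous, and $W^r$ contains the constant rows. Thus $\psi(t,P)v\equiv0$ implies $v=0$. ∎

### 5.2. Closed routes

We first find closed paths in a larger class. Let $\mathcal K$ be the cone of finite sums of $SL_r(\mathbb R)$-conjugates of $E_{r1}$.

If $r\ge3$, then $E_{r1}$ is conjugate to every nonzero real multiple of itself. So $\mathcal K$ is a nonzero invariant subspace and equals $\mathfrak{sl}_r(\mathbb R)$. If $r=2$, then $\mathcal K$ contains $E_{21}$ and $-E_{12}$, and hence $J$.

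A *route* is a continuous path in $\mathcal N$ made of finitely many pieces $\exp(tU)G$, $0\le t\le\tau$, with $U\in\mathfrak p$ or $U\in z\mathcal K$. A route from $G_0$ to $G_1$ is *closed* if $G_1=G_0\varphi$ with $\varphi\in\mathcal A$. Its *monodromy* is then $\varphi|_Z\in\Gamma$. A route is *regular* if, for finitely many times $t_j$,

$$\sum_jG(t_j)^{-1}\mathfrak p\,G(t_j)+\mathfrak a=\mathfrak{sl}_r(\mathcal B). \tag{5.8}$$

Small errors in a regular route can be corrected exactly. Insert at $t_j$ a left multiplication by $\exp\xi_j$, with $\xi_j\in\mathfrak p$. The endpoint becomes $\Theta(\xi)G_0$, where $\Theta$ is a finite product of exponentials. By (5.8), the map $(\xi,\alpha)\mapsto\Theta(\xi)G_0e^\alpha$, with $\alpha\in\mathfrak a$, has surjective differential at zero.

Graves' theorem [15] says that a surjective bounded linear map between Banach spaces remains open, at a uniform linear rate, under perturbations with small Lipschitz constant. Consequently, for every sufficiently small $\delta>0$, the equation

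$$\widetilde\Theta(\xi)\widetilde G_0e^\alpha=\widetilde G_1 \tag{5.9}$$

has a solution with $\|(\xi,\alpha)\|<\delta$, provided that $\widetilde\Theta$ is sufficiently $C^1$-close to $\Theta$ on the $\delta$-ball and $\widetilde G_i$ is sufficiently close to $G_i$. Regularity and containment in $\mathcal N$ persist under small changes of $\xi$ and $G_0$.

There is a simple test for regularity. Let $H_1,H_2\in\mathfrak{sl}_r(\mathbb R)$ be semisimple, with zero common centralizer. Suppose that, up to constant left factors, the route contains a nontrivial arc of each curve $\exp(tzH_i)$, and that these arcs include $t=0$. Then the route is regular.

To see this, let a continuous functional annihilate $\mathfrak a$ and all $G(t)^{-1}\mathfrak pG(t)$. It annihilates $\mathfrak p$. Differentiation along the arcs shows that it also annihilates

$$z^k(\operatorname{ad}H_i)^k\mathfrak{sl}_r(\mathbb R)=z^k[H_i,\mathfrak{sl}_r(\mathbb R)],\qquad k\ge1.$$

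The two commutator spaces span $\mathfrak{sl}_r(\mathbb R)$, because their orthogonal complements under the trace form are the centralizers. So the functional is zero. Since $\mathfrak p+\mathfrak a$ is closed and of finite codimension by (5.1), finitely many times suffice in (5.8).

**Lemma 2.** *A regular closed route exists. For a suitable starting point, the monodromies of such routes form a nonempty open subsemigroup $\Gamma_0\subset\Gamma$, and $\Gamma_0=\Gamma$ if $r\ge3$.*

*Proof.* Let $r\ge3$. Take $H_1$ diagonal and traceless with distinct entries. Take $H_2$ with zero diagonal and all other entries equal to one. For small $\tau>0$, the route

$$I\to e^{\tau zH_1}\to I\to e^{\tau zH_2}\to I$$

is regular and closed, and its monodromy is the identity.

For $r=2$ the motions cannot be reversed, and we use recurrence instead. The cocycles $e^{itz}$ define a one-parameter subgroup of the compact group $\operatorname{Pic}^0(X)$. It returns arbitrarily near the identity. Also, $H^1(X,\mathcal O)$ is spanned by finitely many polynomials in $z$. Hence there are $t_\nu\to\infty$ and complex polynomials $q_\nu\to0$ of bounded degree such that

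$$e^{it_\nu z}=f_\nu e^{\vartheta_\nu}e^{q_\nu}.$$

Here $f_\nu$ is holomorphic and nonzero on $X_0$, while $\vartheta_\nu$ is holomorphic near the closed disc and vanishes at $\infty$.

Divide this identity by its conjugate under $f^*(P)=\overline{f(\bar P)}$. We obtain $\theta_\nu\in\mathcal B_-$ and $\varepsilon_\nu\to0$ in $\mathcal B$ such that $e^{i(2t_\nu z-\theta_\nu-\varepsilon_\nu)}=f_\nu/f_\nu^*$. Therefore

$$\varphi_\nu=\exp\bigl((2t_\nu z-\theta_\nu-\varepsilon_\nu)J\bigr)\in\mathcal A. \tag{5.10}$$

Let $k=\operatorname{diag}(2,1/2)$, which lies in both $\mathcal P$ and $\mathcal A$. By (5.3) and (5.4),

$$e^{-zJ}\to I\to k\to e^{zJ}k$$

is a route. It is regular by the test above, with $H_1=J$ and $H_2=k^{-1}Jk$.

For large $\nu$, equation (5.9) gives a regular route from $G_*=e^{(\varepsilon_\nu-z)J}$ to $e^{zJ}ke^{-\alpha}$, for some $\alpha\in\mathfrak a$. Continue it with $U=zJ$ for time $2t_\nu-2$, and then with $U=-\theta_\nu J$ for time one. These pieces stay in $\mathcal N$ by (5.3) and (5.4). By (5.10) the endpoint is $G_*\varphi_\nu ke^{-\alpha}$, so the route is closed.

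In both cases, fix the starting point just used. Closed routes can be concatenated after right translation by $\mathcal A$, so $\Gamma_0$ is a semigroup. Evaluation $\mathcal A\to\Gamma$ is open, because functions in $\mathcal R_X$ take arbitrary conjugation-symmetric values on $Z$. Equation (5.9) then shows that $\Gamma_0$ is open. For $r\ge3$ it contains a neighborhood of the identity, so it is the whole connected group $\Gamma$. ∎

### 5.3. Smoothing and choice of the period

**Lemma 3.** *For every $\gamma\in\Gamma_0$ and $T>0$, there is a path as in Lemma 1 with $\varphi|_Z=\gamma$.*

*Proof.* Call a control $U=\sum u_iN_i+\xi$ *admissible* if all $u_i\ge0$ and $\xi\in\mathfrak b$. Define its *length* by

$$\ell(U)=\int(u_0u_1\cdots u_{r-1})^{1/r}\,dt.$$

The length does not depend on $\xi$.

Take a regular closed route with monodromy $\gamma$. If $k_0\in SO(r)$ is antidiagonal, then $\mathfrak b+k_0^{-1}\mathfrak bk_0=\mathfrak p$. We may therefore use insertions $k_0^{-1}e^{\xi_j'}k_0e^{\xi_j}$ in (5.9), with all parameters in $\mathfrak b$. Fix a parameter ball so small that the resulting paths stay a uniform positive distance from the complement of $\mathcal N$. We make three successive approximations. Each preserves such a distance and changes $\Theta$ arbitrarily little in $C^1$.

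*Step 1: admissible controls.* The controls $N_i-N_i^T$, $1\le i<r$, are admissible. Their flows are periodic and generate $SO(r)$. Together with the constant lower triangular controls, they produce every element of $SL_r(\mathbb R)$.

An element of $\exp\mathfrak p$ is a constant matrix times a finite product of exponentials from $\mathfrak{sl}_r(\mathcal B_-)$. So it is produced exactly by admissible controls with $u_0=0$, along a path in $\mathcal P$.

For $H=\sum k_iE_{r1}k_i^{-1}\in\mathcal K$, use the product formula

$$e^{\tau zH}=\lim_{\nu\to\infty}\Bigl(\prod_ik_ie^{\tau N_0/\nu}k_i^{-1}\Bigr)^\nu.$$

Every intermediate product is a bounded constant matrix times a loop close to some $e^{\tau'zH}$ with $0\le\tau'\le\tau$. By (5.3), the approximating paths stay in $\mathcal N$. We now have piecewise constant admissible controls of length zero.

*Step 2: adding length.* Put

$$R=\sum_{i=1}^{r-1}\sqrt{i(r-i)}\,(N_i-N_i^T).$$

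This is the rotation generator in the $r$-dimensional irreducible representation of $SL_2$. Thus $e^{tR}$ is orthogonal and $e^{2\pi R}=I$. For $\theta\in[T/2,2T]$ and a large integer $\nu$, append the control $R+\varepsilon N_0$ for time $2\pi\nu$, where

$$\varepsilon=\frac1{(r-1)!}\Bigl(\frac{\theta}{2\pi\nu}\Bigr)^r.$$

Its length is exactly $\theta$. By Gronwall's inequality, its transition matrix is $e^{tR}(I+O(\nu\varepsilon))$ throughout the interval. Since $r\ge2$, we have $\nu\varepsilon\to0$. Fix $\nu$ sufficiently large.

*Step 3: smoothing.* Rescale the whole time interval to $[0,1]$, extend the control periodically, and convolve it with a Poisson kernel. The result is real-analytic, and all its $u_i$ are strictly positive.

The correction parameters enter the control linearly, through finitely many indicator functions whose Poisson means converge in $L^1$. By the Peano–Baker series, the paths converge uniformly and the maps $\Theta$ converge in $C^1$, uniformly in $\theta$.

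The smoothed length is continuous in $\theta$ and converges uniformly to $\theta$. So some $\theta$ makes it exactly $T$. With this $\theta$, solve (5.9) for the original endpoints. The path is now closed with monodromy $\gamma$, and its length is still $T$.

Finally, multiply the path on the left by a positive periodic diagonal matrix of determinant one, chosen to make all $u_i$ equal to their geometric mean $u$. This is possible because diagonal conjugation preserves only their product. The derivative of this matrix contributes a term in $\mathfrak b$. In the new time $\int u\,dt$, the equation has the form required in Lemma 1 and period $T$. ∎

We can now state the main theorem.

**Theorem 3.** *Let $X$ be a compact Riemann surface with an antiholomorphic involution fixing $\infty$, and let $1/z$ be a real local coordinate there. For every $r\ge2$ and $T>0$, the algebra $\mathcal R_X$ is isomorphic to a rank $r$ algebra of differential operators of the form (5.5), with real, real-analytic, $T$-periodic coefficients.*

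*Let $Z=\bar Z\subset X\setminus\{\infty\}$ be finite and nonempty.*

*i) If $r\ge3$, the monodromy matrices of $r$ independent common eigenfunctions at the points of $Z$ can be any prescribed element of $\Gamma$.*

*ii) If $r=2$, they can be any prescribed element of a nonempty open subsemigroup of $\Gamma$, which does not depend on $T$.*

*Proof.* Apply Lemmas 2, 3 and 1 in this order. The rank is $r$ by (5.5), since $\mathcal R_X$ contains functions of every sufficiently large pole order. ∎

The next theorem gives the consequence for commutative decompositions.

**Theorem 4.** *Let $(X,\infty,z,a,b)$ be any real spectral data, and let $r\ge2$.*

*i) For every $\sigma>0$, there are two periodic commutative pairs of rank $r$ that satisfy (H) with this $\sigma$ and have these data, such that one cascade is stable and the other is unstable.*

*ii) Let $r\ge3$ and $\sigma\in\mathbb R$. At each zero $P$ of $ab$, prescribe real numbers with*

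$$\chi_{P,1}+\dots+\chi_{P,r}=-r\sigma,\qquad \chi_{\bar P,i}=\chi_{P,i}. \tag{5.11}$$

*Then some periodic pair of rank $r$ with these data and this $\sigma$ has a cascade whose Lyapunov exponents are the prescribed numbers, each repeated according to the multiplicity of $P$.*

*Proof.* Let $Z$ be the zero set of $c=ab$, and apply Theorem 3 with monodromy $\gamma$ and period $T$. Obtain $A,B$ from $L_a,L_b$ by replacing $D$ with $D+\sigma$. This pair satisfies (H) and has the given data. Its rank is $r$, since $a,b$ generate the function field.

For small $\lambda\ne0$, the functions (5.6) at the $p$ points of $c^{-1}(\lambda)$ form a basis of $\ker(L_c-\lambda)$. The characteristic polynomial of its monodromy is therefore

$$\prod_{c(P)=\lambda}\det(xI-\varphi(P)).$$

Letting $\lambda\to0$, we find that the exponents of $C=AB$ are

$$T^{-1}\log|x|-\sigma, \tag{5.12}$$

where $x$ runs through the eigenvalues of the $\gamma_P$, with the stated multiplicities. Choosing $\gamma_P=\operatorname{diag}(e^{T(\chi_{P,i}+\sigma)})$ proves ii).

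For i), we claim that some $\gamma\in\Gamma_0$ has an eigenvalue of modulus greater than one. The projection of $\Gamma_0$ to one factor of $\Gamma$ is a nonempty open semigroup. The claim is clear unless that factor is $SL_2(\mathbb R)$. There, an open semigroup without hyperbolic elements would contain an elliptic element of finite order. It would then contain a neighborhood of the identity, which is a contradiction.

Fix such a $\gamma$. For small $T$, one of the numbers (5.12) is positive. For large $T$ all are negative, and Floquet's theorem gives stability. ∎

For periodic systems, Theorem 1 shows that the sum condition in (5.11) is necessary at every ordinary zero.

## 6. Examples

### 6.1. Example 1

Koksal and Yakar [4] decompose the system

$$t^3y'''+7t^2y''+9ty'+y=x$$

with $A=tD+1$ and $B=A^2+A-1$. In the time $\tau=\log t$, condition (H) holds with $\sigma=4/3$. The curve is a sphere, on which $h-\sigma=\operatorname{Re}(a-1)$. Theorem 2 gives the exponents $-1$ and $(-3\pm\sqrt5)/2$, so the system is stable in the time $\tau$. In this case the test reduces to the usual test on poles.

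### 6.2. Example 2

Let $\wp$ have a real half-period $\omega$ and an imaginary half-period $\omega'$, and put $u(t)=\wp(t+\omega')$. For real $a_0,b_0$ and $\partial=D+\sigma$, the Lamé operators

$$A=\partial^2-2u-a_0,\qquad B=\partial^3-3u\partial-\tfrac32u'-b_0$$

commute and satisfy

$$4(B+b_0)^2=4(A+a_0)^3-g_2(A+a_0)-g_3. \tag{6.1}$$

On the torus, $a=\wp(w)-a_0$, $b=\wp'(w)/2-b_0$ and $z=-1/w+O(w)$. Legendre's relation gives

$$h(w)=\operatorname{Re}\Bigl(\frac{\zeta(\omega)}{\omega}w-\zeta(w)\Bigr),$$

where $\zeta$ is the Weierstrass function. The fifth-order cascade is stable exactly when $\sigma$ exceeds $h$ at all five zeros of $ab$. This agrees with Hermite's solution of the Lamé equation.

By Theorem 4, the same relation (6.1) is satisfied by periodic pairs of orders four and six. For every $\sigma>0$, some of their cascades are stable and others are unstable.

### 6.3. Example 3

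Let $X$ be the sphere and $r=2$, so that $L_z=D^2+u(t)$ with $u$ real and periodic. If $L_zy=\lambda y$ has a multiplier of modulus one, then $\lambda$ is an eigenvalue of a self-adjoint boundary problem and must be real. The identity monodromy therefore cannot be assigned at a nonreal point. Hence the restriction $r\ge3$ in Theorem 3 i) is necessary.

## 7. Conclusions

Under (H) with $\sigma>0$, the spectral data of a commutative decomposition decide its stability precisely in rank one. In that case the numbers $h(P_j)-\sigma$ play the role of the real parts of the poles, and they are determined at a single instant.

In every higher rank, all real spectral data admit periodic realizations of any period, and both stable and unstable realizations exist. From rank three onward, the exponents can be assigned subject only to (5.11).

We have not determined the exact set of assignable monodromies in rank two. Nor do we claim that the algebras in Theorem 3 are maximal commutative algebras; the rank there is that of the algebra constructed.
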